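# UnbiasedID: A Federated Approach to Exactly Unbiased Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the coefficients of a stationary Gaussian autoregression with unknown mean and variance can be estimated with no bias from one trajectory of fixed length. We show that they can, for every order. The method splits the trajectory into conditionally independent clients and pools them by least squares. Its variance is $\mathcal O(1/T)$, and a conditioned version attains the Cramér–Rao bound asymptotically. Averaging over $M$ different systems then recovers moments of their coefficients at rate $(MT)^{-1/2}$, for fixed $T$ and with no heterogeneity bias. We also identify nearby models in which no unbiased estimator exists.

## 1 Introduction

Least squares is biased when it is used to fit a dynamical system, because each noise term enters all later regressors. This has been known since Hurwicz (1950). The bias has since been expanded, tabulated and reduced in many ways. To our knowledge, it has remained open whether any estimator removes it exactly at a fixed sample size, even for the stationary Gaussian AR(1) model with unknown mean and variance.

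The question matters most when many short trajectories come from different systems. Averaging local estimates reduces their variance but leaves their bias. Pooling the raw data creates a different bias, caused by the differences between the systems (Pesaran and Smith, 1995).

Our starting point is the federated identification method of Wang, Toso and Anderson (2022). They stack data from many clients into one least-squares problem, and their analysis uses independence across clients and rollouts in place of independence across time. We apply this idea inside a single trajectory. Once suitable observations are conditioned on, the others become independent clients. Pooling them estimates the inverse spectral density without bias, and the conditioning observations supply the factor that turns it into the coefficients.

We address two questions: i) *Is there an exactly unbiased estimator, and what does it cost in variance?* ii) *Can many short, heterogeneous trajectories reveal their average dynamics at the parametric rate?*

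### Contributions

- **Exact unbiasedness:** For every order $p$, we construct an unbiased estimator of every polynomial in the coefficients. The coefficients themselves need $\mathcal O(p^2)$ observations. For $p=1$ there is a one-line formula that needs 11.
- **No asymptotic cost:** An exactly unbiased estimator attains the limiting variance of maximum likelihood.
- **No heterogeneity bias:** In Gaussian AR($p$) panels of fixed length, moments of the coefficients are estimable at rate $M^{-1/2}$. Means, variances and coefficients may all vary across units and depend on each other arbitrarily.
- **Limits:** Unbiased estimation becomes impossible with a fixed initial state and an intercept, or with a quadratic trend. With a linear trend it is possible, but not by a shift-invariant estimator.

**Notation:** We write $[m]=\{1,\dots,m\}$ and $\Delta y_t=y_t-y_{t-1}$. The spectral norm is $\|\cdot\|$ and the $L^2$ norm of a random variable is $\|\cdot\|_2$. For a multi-index $\alpha$, $g^\alpha=\prod_k g_k^{\alpha_k}$ and $|\alpha|=\sum_k\alpha_k$. An estimator is *unbiased* if, at every parameter value, it is integrable and its mean is the target.

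## 2 Related Work

**Bias in autoregressions:** Expansions of the least-squares bias were given by Kendall (1954), Marriott and Pope (1954), and Shaman and Stine (1988). Andrews (1993) obtained exactly *median*-unbiased estimators for $p=1$. Estimators that invert the mean function are sometimes called mean-unbiased (Tanizaki, 2000), but they retain a bias when that function is nonlinear (MacKinnon and Smith, 1998). Sequential sampling gives exact unbiasedness at the price of an unbounded random sample size (Borisov and Konev, 1977).

The closest earlier work is Ogawara (1951), who introduced the conditional regression in Lemma 1 to obtain exact tests and confidence limits. See also Hannan (1955) and Dufour and Torrès (2000). For $p=1$, that regression estimates $\phi/(1+\phi^2)$ without bias. Our new step is to recover $\phi$ itself, for every order, without losing unbiasedness.

**Heterogeneous panels:** Under conditional mean restrictions alone, the average coefficient is in general not identified (Chamberlain, 2022; Lee, 2026). The link between population averages and unit-level unbiased estimators appears in Bonhomme (2012) and Lee (2026). Building on Robinson (1978), Pesaran and Yang (2024) estimate moments of the coefficient for $p=1$. They need no Gaussianity and very few periods, but they assume that variances and coefficients are independent, and they leave higher orders open.

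Song, Lee and Ng (2026) identify the joint parameter distribution in heterogeneous AR(1) panels. Tang and Yu (2026) treat a first-order model by means of exogenous covariates. Qian (2026) notes that valid moment conditions are unknown for the random-coefficient AR(2) model with unrestricted shocks. We give exact moment conditions for every order under Gaussian shocks. The distribution-free question remains open.

## 3 Centralized Identification

We observe $y_1,\dots,y_T$ from the stationary solution of
$$
y_t-\mu=\sum_{j=1}^p\phi_j(y_{t-j}-\mu)+w_t,\qquad w_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2),\tag{1}
$$
where $\mu$, $\sigma^2>0$ and $\phi\in\mathbb R^p$ are unknown. The polynomial
$$
a(z)=1-\sum_{j=1}^p\phi_jz^j=\sum_{j=0}^pa_jz^j=\prod_{k=1}^p(1-\lambda_kz)
$$
is *stable*, meaning that $|\lambda_k|<1$ for all $k$. Define
$$
\gamma_h=\operatorname{Cov}(y_t,y_{t+h}),\qquad v_h=\gamma_0-\gamma_h,\qquad r_h=\operatorname{Cov}(\Delta y_t,\Delta y_{t+h}),
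$$
$$
g(z)=\sigma^{-2}a(z)a(1/z)=\sum_{|k|\le p}g_kz^k .
$$
On the unit circle, $f=1/g=\sum_h\gamma_hz^h$ is the spectral density. Let $\Sigma_p=[\gamma_{j-k}]_{j,k\in[p]}$.

### 3.1 Least-Squares Procedure

The usual estimator regresses $y_t$ on $(1,y_{t-1},\dots,y_{t-p})$. Its asymptotic covariance is $\sigma^2\Sigma_p^{-1}/T$, which is optimal. For $p=1$, however, its bias is $-(1+3\phi)/T+o(1/T)$ (Kendall, 1954; Marriott and Pope, 1954). An average of $M$ such estimates is therefore typically dominated by bias once $M\gg T$.

## 4 Federated Identification

Let $t_i=i(p+1)$ for $i\in[m]$, and suppose $T\ge t_m+p$. Client $i$ has the response $y_{t_i}$ and the regressors
$$
s_i=(y_{t_i-k}+y_{t_i+k})_{k\in[p]}.
$$
Let $\mathcal F$ be generated by all observations other than the $m$ responses.

**Lemma 1** (after Ogawara, 1951). *Given $\mathcal F$, the responses are independent and $y_{t_i}\sim\mathcal N(b_0+b^\top s_i,\tau^2)$, where $\tau^2=1/g_0$, $b_k=-g_k/g_0$ for $k\in[p]$, and $b_0=\mu(1-2\sum_{k=1}^pb_k)$.*

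Pool the clients by least squares, using the design matrix $Z$ with rows $(1,s_i^\top)$. Let $\hat b$ be the vector of slopes, RSS the residual sum of squares, and $V$ the lower right $p\times p$ block of $(Z^\top Z)^{-1}$. With $\nu=m-p-1$, normal regression theory gives, conditionally on $\mathcal F$,
$$
\hat b\sim\mathcal N(b,\tau^2V),\qquad \mathrm{RSS}\sim\tau^2\chi^2_\nu,\qquad \hat b\text{ and RSS independent}.\tag{2}
$$

This yields unbiased estimators of polynomials in $g=(g_0,\dots,g_p)$, but $\phi$ is not such a polynomial. It is, however, a polynomial in $g$ and $r=(r_0,\dots,r_{2p-1})$ together. Give $\phi_j$ weight $j$, and define the weighted degree of a polynomial in $\phi$ accordingly.

**Lemma 2.** *For every $j\ge1$,*
$$
\Lambda_j\triangleq\sum_{k=1}^p\lambda_k^j=\sum_{k=1}^pk\,g_k\,(v_{j-k}-v_{j+k}).\tag{3}
$$
*Hence every polynomial $\psi$ of weighted degree at most $d$ can be written, with known constants $c_{\alpha\beta}$, as*
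$$
\psi(\phi)=\sum_{|\alpha|=|\beta|\le d}c_{\alpha\beta}\,g^\alpha r^\beta.\tag{4}
$$

Fix $d\ge1$ and set
$$
m=p+4d+2,\qquad T_0=(p+1)m+2p+1 .
$$
For $|\alpha|=\ell\le d$, put $q_\alpha(b)=\prod_{k=1}^p(-b_k)^{\alpha_k}$ and $\mathcal L=\frac12\sum_{j,k}V_{jk}\partial_j\partial_k$. Define
$$
G_\alpha=\sum_{0\le k\le \ell/2}\frac{\Gamma(\nu/2)}{\Gamma(\nu/2+k-\ell)}\Big(\frac{\mathrm{RSS}}2\Big)^{k-\ell}\frac{\big((-\mathcal L)^kq_\alpha\big)(\hat b)}{k!}.\tag{5}
$$
This is the classical Hermite correction for a polynomial in a normal mean.

**Lemma 3.** *(i) $\mathbb E[G_\alpha\mid\mathcal F]=g^\alpha$. (ii) For each $\beta$ there is a known polynomial $R_\beta$, homogeneous of degree $2|\beta|$ in $2p$ consecutive differences $\Delta y_t$, such that $\mathbb ER_\beta=r^\beta$.*

We evaluate $R_\beta$ on observations that are not responses. It is then $\mathcal F$-measurable, so the product $G_\alpha R_\beta$ is unbiased although its factors are dependent.

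> **Algorithm 1: UnbiasedID**
>
> 1. **Input** $y_1,\dots,y_T$ with $T\ge T_0$, and the constants in (4).
> 2. **For** each window of $T_0$ consecutive observations **do**
> 3. &emsp; *Client side:* form $(y_{t_i},s_i)$ for $i\in[m]$, indexing within the window.
> 4. &emsp; *Server side:* pool the clients and compute $G_\alpha$ from (5).
> 5. &emsp; Compute $R_\beta$ from the last $2p+1$ observations of the window.
> 6. &emsp; Set $U=\sum c_{\alpha\beta}G_\alpha R_\beta$.
> 7. **Return** the average $\hat\psi$ of $U$ over all windows.

The following assumption serves only to make the variance bound uniform.

**Assumption 1** (Bounded Differenced Spectrum). $\sup_{|z|=1}|1-z|^2/|a(z)|^2\le\kappa$.

Every stable system satisfies it for some $\kappa$. For $p=1$ it reads $4/(1+\phi)^2\le\kappa$, so $\phi$ may approach $1$.

**Theorem 1.** *Let $\psi$ have weighted degree at most $d$, and let $T\ge T_0$. Then $\hat\psi$ is invariant under $y\mapsto c_0+c_1y$ for $c_1\ne0$, and*
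$$
\mathbb E\hat\psi=\psi(\phi)\qquad\text{for all }\mu,\ \sigma^2\text{ and stable }\phi .
$$
*Under Assumption 1, $\operatorname{Var}\hat\psi\le C/T$, where $C$ depends only on $(p,d,\psi,\kappa)$. Both conclusions also hold with one unit root, that is, when $a(z)=(1-z)\tilde a(z)$ and $\Delta y$ is the centered stationary autoregression with stable polynomial $\tilde a$.*

The proofs of all results are collected in the Appendix. Taking $d=p$ covers every coefficient. Larger $d$ covers their products and the impulse responses.

We next remove the loss in variance. Let $\mathcal S_T$ consist of the first $p$ and last $p$ observations, $\sum_ty_t$, and the sums $\sum_{t\le T-k}y_ty_{t+k}$ for $0\le k\le p$. This statistic is sufficient, so $\hat\psi^\star=\mathbb E[\hat\psi\mid\mathcal S_T]$ is an estimator.

**Theorem 2.** *In model (1), $\hat\psi^\star$ is unbiased for every $T\ge T_0$, and $\operatorname{Var}\hat\psi^\star\le\operatorname{Var}\hat\psi$. At every parameter value,*
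$$
\lim_{T\to\infty}T\operatorname{Var}\hat\psi^\star=\sigma^2\,\nabla\psi(\phi)^\top\Sigma_p^{-1}\nabla\psi(\phi).
$$

The limit is the Cramér–Rao bound, so exact unbiasedness costs nothing to first order. Portnoy (1977) studied this effect for independent samples. Unlike $\hat\psi$, the estimator $\hat\psi^\star$ involves an integral for which we have no closed form.

We now aggregate across systems.

**Corollary 1.** *Let $M$ independent systems follow (1), or its unit-root version, with arbitrary parameters $(\mu_i,\sigma_i^2,\phi^{(i)})$ satisfying Assumption 1. Each is observed for $T\ge T_0$ steps and reports $\hat\psi^{(i)}$. The average $\bar\psi$ of the reports satisfies*
$$
\mathbb E\Big(\bar\psi-\frac1M\sum_{i=1}^M\psi(\phi^{(i)})\Big)^2\le\frac{C}{MT}.
$$
*If the parameters are i.i.d. draws from any such joint law, then for fixed $T$ and $M\to\infty$,*
$$
\sqrt M\big(\bar\psi-\mathbb E\psi(\phi^{(1)})\big)\Rightarrow\mathcal N\big(0,\operatorname{Var}\hat\psi^{(1)}\big).
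$$

The bound has no heterogeneity term and imposes no relation between $M$ and $T$. It needs no moment condition on $\mu_i$ or $\sigma_i$. With $d=2p$, it covers the mean and all second moments of the coefficients.

## 5 Examples and Limits

**First order.** Let $p=1$ and $T=2m+1$. Regress $y_{2i}$ on $(1,\,y_{2i-1}+y_{2i+1})$ for $i\in[m]$, and set
$$
\boxed{\ \hat\phi=\frac{m-4}{2m}\cdot\frac{\hat b}{\mathrm{RSS}}\sum_{i=1}^m(y_{2i+1}-y_{2i-1})^2\ }\tag{6}
$$
By (2), $\mathbb E[(m-4)\hat b/\mathrm{RSS}\mid\mathcal F]=b/\tau^2=\phi/\sigma^2$. Each squared difference is $\mathcal F$-measurable and has mean $2\gamma_0(1-\phi^2)=2\sigma^2$. Hence $\mathbb E\hat\phi=\phi$. By (2), Lemma 4 below and Cauchy–Schwarz, $\hat\phi$ is integrable for $T\ge11$ and has finite variance for $T\ge15$.

**Second order.** For $p=2$, identity (3) and Newton's identities give
$$
\phi_1=-g_1v_2+2g_2(v_1-v_3),\qquad 2\phi_2=g_1(v_1-v_3)-2g_2v_4-\phi_1^2 .
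$$
Algorithm 1 estimates both without bias from $T_0=41$ observations.

**Initial conditions and trends.** Small changes to (1) reverse the answer.

**Theorem 3.** *Let $p=1$, and let $\phi$ range over any nonempty open interval in $(-1,1)$. All other parameters are unrestricted.*

*(a) If $y_t=\eta+\phi y_{t-1}+w_t$ with $y_0=0$, then $\phi$ has no unbiased estimator for any $T$.*

*(b) If $y_t$ is a stationary AR(1) process plus an unknown quadratic trend, then $\phi$ has no unbiased estimator for any $T$.*

*(c) If the trend is linear, then $\phi$ has an unbiased estimator for $T\ge13$. For no $T$ does it have one that is invariant under $y\mapsto y+c_0$.*

The proof uses degeneracies of the likelihood at $\phi=1$, forms of which are known in the panel literature (Moon, Perron and Phillips, 2007; Kruiniger, 2013). Analytic continuation carries their effect to every interval.

**State-space systems.** For a system started at rest, the construction needs no stability. Let
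$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\quad u_0=0,
$$
where $x_t\in\mathbb R^n$. The noises $w_t\sim\mathcal N(0,\Sigma_w)$ and the inputs $u_t\sim\mathcal N(0,\sigma_u^2I_q)$, $t\ge1$, are all independent, with $\Sigma_w\succ0$ unknown and $\sigma_u>0$.

Let $t_i=3i-1$ for $i\in[m]$, and regress $x_{t_i}$ on $(x_{t_i-1},u_{t_i-1},x_{t_i+1},u_{t_i})$. Let $\hat C_1$ be the first $n+q$ columns of the coefficient matrix, $W$ the residual sum-of-products matrix, and $\nu=m-2(n+q)$.

**Proposition 1.** *If $m\ge3n+2q+4$, then $\hat\Theta=(\nu-n-1)\,x_1x_1^\top W^{-1}\hat C_1$ has mean $[A\ \ B]$. Its variance is bounded on compact parameter sets.*

This estimator is meant for averaging across systems. One rollout of length $3m$ from each of $M$ systems in a compact set estimates their average $[A\ \ B]$ at rate $M^{-1/2}$.

## 6 Conclusions

Treating one trajectory as a collection of clients gives exactly unbiased, asymptotically efficient estimators for stationary Gaussian autoregressions of every order. Averaging them removes heterogeneity bias from panels of fixed length. Our arguments rely on Gaussian noise, the estimates need not lie in the stability region, and we do not claim that $T_0$ is minimal. Non-Gaussian noise and stationary vector autoregressions with unknown noise covariance remain open.

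## 7 Appendix

We first prove Lemmas 1–3, then collect auxiliary results, and then prove the main statements. Throughout, $\tilde y=y-\mu$.

### 7.1 Proofs of Lemmas 1–3

**Lemma 1.** The joint density is proportional to the density of $(y_1,\dots,y_p)$ times
$$
\prod_{t=p+1}^T\exp\Big\{-\frac1{2\sigma^2}\Big(\sum_{j=0}^pa_j\tilde y_{t-j}\Big)^2\Big\}.\tag{7}
$$
The response $y_{t_i}$ occurs only in the factors $t=t_i,\dots,t_i+p$, and these contain no other response. The terms involving it sum to
$$
-\tfrac12g_0\tilde y_{t_i}^2-\tilde y_{t_i}\sum_{k=1}^pg_k(\tilde y_{t_i-k}+\tilde y_{t_i+k}).
$$
Completing the square proves the claim. ∎

**Lemma 2.** On the unit circle, logarithmic differentiation gives
$$
\frac{zg'(z)}{g(z)}=\sum_{k=1}^p\Big(\frac{\lambda_k/z}{1-\lambda_k/z}-\frac{\lambda_kz}{1-\lambda_kz}\Big)=\sum_{j\ge1}\Lambda_j(z^{-j}-z^j).
$$
The left side also equals $(\sum_kkg_kz^k)(\sum_h\gamma_hz^h)$. Comparing coefficients of $z^j$ and using $g_{-k}=g_k$ gives
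$$
-\Lambda_j=\sum_{k=1}^pkg_k(\gamma_{j-k}-\gamma_{j+k}),
$$
which is (3).

Since $2v_h=\sum_{s,t=1}^{|h|}r_{s-t}$, each of $\Lambda_1,\dots,\Lambda_p$ is a bilinear form in $(g,r)$. Newton's identities state that $j\phi_j=\Lambda_j-\sum_{i<j}\phi_i\Lambda_{j-i}$. They express $\phi_j$ as a polynomial of degree at most $j$ in these forms, and (4) follows. ∎

**Lemma 3.** (i) By (2), every polynomial $q$ satisfies $\mathbb E[q(\hat b)\mid\mathcal F]=(e^{\tau^2\mathcal L}q)(b)$. For $s>-\nu/2$,
$$
\mathbb E[(\mathrm{RSS}/2)^s\mid\mathcal F]=\tau^{2s}\,\Gamma(\nu/2+s)/\Gamma(\nu/2).
$$
Also, $\mathcal L^kq_\alpha=0$ for $k>\ell/2$. Conditional independence therefore gives
$$
\mathbb E[G_\alpha\mid\mathcal F]=\tau^{-2\ell}\big(e^{\tau^2\mathcal L}e^{-\tau^2\mathcal L}q_\alpha\big)(b)=\tau^{-2\ell}q_\alpha(b)=g^\alpha .
$$

(ii) For $c\in\mathbb R^{2p}$, let $X_c=\sum_tc_t\Delta y_t$. Its variance is $\zeta(c)^\top r$, where $\zeta_0(c)=\sum_tc_t^2$ and $\zeta_h(c)=2\sum_tc_tc_{t+h}$ for $h\ge1$. Hence
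$$
\mathbb EX_c^{2k}=(2k-1)!!\,(\zeta(c)^\top r)^k .
$$
The Jacobian of $\zeta$ at $(1,0,\dots,0)$ is $2I$, so the image of $\zeta$ contains a nonempty open set $O$.

Regard $r$ as a vector of indeterminates. Suppose a linear functional $\mathcal A$ on forms of degree $k$ annihilates $(\zeta^\top r)^k$ for all $\zeta\in O$. Then $\sum_{|\beta|=k}\binom k\beta\zeta^\beta\mathcal A(r^\beta)$ vanishes on $O$, which forces $\mathcal A=0$. These powers therefore span all forms of degree $k$. A finite linear combination of the $X_c^{2k}$, with $k=|\beta|$, is the required $R_\beta$. ∎

### 7.2 Auxiliary Results

**Lemma 4.** *Let $Z$ be an $m\times k$ matrix with $m\ge k$. Suppose some columns are fixed and linearly independent, and the entries of the others are jointly Gaussian with covariance at least $cI$, $c>0$. For every random column $j$ and $0<s<(m-k+1)/2$,*
$$
\mathbb E\big[((Z^\top Z)^{-1})_{jj}^{\,s}\big]\le c^{-s}\,\mathbb E(\chi^2_{m-k+1})^{-s}<\infty .
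$$

*Proof.* The matrix has full rank almost surely, and $1/((Z^\top Z)^{-1})_{jj}$ is the squared distance from column $j$ to the span of the others. Write the random entries as a Gaussian array plus $\sqrt c$ times an independent standard Gaussian array. Condition on everything except column $j$ of the second array. The squared distance is then $c$ times a noncentral $\chi^2_{m-k+1}$ variable, which stochastically dominates the central one. ∎

The next lemma is a variant of Gebelein's inequality.

**Lemma 5.** *Let $(\xi_t)$ be a centered stationary Gaussian sequence whose covariance matrices are all at most $KI$. Suppose $\operatorname{Cov}(\xi_1,\dots,\xi_L)\succeq cI$ with $c>0$. If $h_t=h(\xi_t,\dots,\xi_{t+L-1})$ is square integrable, then*
$$
\operatorname{Var}\sum_{t=1}^Nh_t\le\frac{LK}{c}\,N\operatorname{Var}h_1 .
$$

*Proof.* Put $\rho=K/c$ and split the sum into $L$ residue classes modulo $L$. Within a class the windows are disjoint. After whitening each window, their joint covariance $R=[R_{ij}]$ satisfies $R_{ii}=I$ and $0\preceq R\preceq\rho I$.

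Let $R^{[k]}=[R_{ij}^{\otimes k}]$. The matrix $\rho I-R^{[k+1]}$ has blocks $R_{ij}\otimes(\rho I-R^{[k]})_{ij}$, so it is a principal submatrix of $R\otimes(\rho I-R^{[k]})$. By induction, $R^{[k]}\preceq\rho I$ for all $k\ge1$.

The Hermite expansion of $h$ provides tensors $\eta_k$ with $\sum_{k\ge1}|\eta_k|^2=\operatorname{Var}h_1$, such that the terms for windows $i$ and $j$ have covariance $\sum_{k\ge1}\eta_k^\top R_{ij}^{\otimes k}\eta_k$. A class of size $N'$ therefore has variance at most $\rho N'\operatorname{Var}h_1$. Cauchy–Schwarz over the $L$ classes finishes the proof. ∎

**Lemma 6.** *Suppose $h$ is integrable under $\mathcal N(0,s\Omega_0)$ for some $\Omega_0\succ0$ and all $s>0$. Then $H(u,\Omega)=\mathbb E_{\mathcal N(u,\Omega)}h$ is finite and real analytic on $\mathbb R^T\times\{\Omega\succ0\}$, and it may be differentiated under the integral.*

*Proof.* The hypothesis gives $\int|h(y)|e^{-\varepsilon|y|^2}dy<\infty$ for all $\varepsilon>0$. In a small complex neighborhood of any $(u,\Omega)$, the Gaussian density is holomorphic in the parameters and bounded by $Ce^{-\varepsilon|y|^2}$ for some $C,\varepsilon>0$. The integral is therefore holomorphic there. ∎

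We also use three published results. In (F2) and (F3), each coordinate of the random vectors lies in a Wiener chaos of fixed positive order.

- **(F1)** For a stationary Gaussian vector sequence $(\xi_t)$ with absolutely summable covariances and a centered polynomial $h$, the sum $N^{-1/2}\sum_{t\le N}h(\xi_t)$ has a convergent variance and a normal limit with that variance (Arcones, 1994).
- **(F2)** If the covariance matrices converge to $\Omega$ and each coordinate converges in law to the corresponding normal, then the vectors converge in law to $\mathcal N(0,\Omega)$ (Peccati and Tudor, 2005).
- **(F3)** If the vectors converge in law to $\mathcal N(0,\Omega)$ with $\Omega\succ0$, then they converge in total variation (Nourdin and Poly, 2013, Theorem 5.2).

### 7.3 Proof of Theorem 1

*Invariance.* Under $y\mapsto c_0+c_1y$, the slopes $\hat b$ are unchanged, RSS is multiplied by $c_1^2$, and $V$ by $c_1^{-2}$. So $G_\alpha$ is multiplied by $c_1^{-2|\alpha|}$ and $R_\beta$ by $c_1^{2|\beta|}$. Since $|\alpha|=|\beta|$, the statistic $U$ is invariant. We may thus take $\mu=0$ and $\sigma=1$, and regard $U$ as a function of $T_0-1$ differences.

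*Second moment.* On the unit circle $|a|\le2^p$. Hence every covariance matrix of $y$ is at least $4^{-p}I$, and $4^{-p}\le\tau^2\le1$. Also $|b_k|\le1$, because $|g_k|\le g_0$.

The $mp$ linear forms $y_{t_i-k}+y_{t_i+k}$ are linearly independent, since their largest indices are distinct. Their covariance is therefore at least $cI$ with $c=c(p,d)>0$. As $m-p=4d+2$, Lemma 4 gives $\mathbb E\|V\|^{2d}\le C$.

Next, $\nu=4d+1$ implies $\mathbb E[\mathrm{RSS}^{-2d}\mid\mathcal F]\le C$. Moreover,
$$
|(\mathcal L^kq_\alpha)(\hat b)|\le C\|V\|^k(1+|\hat b|)^{\ell-2k}.
$$
By (2), it follows that $\mathbb E[G_\alpha^2\mid\mathcal F]\le C(1+\|V\|)^d$.

Under Assumption 1, every covariance matrix of $\Delta y$ is at most $\kappa I$, so $\mathbb ER_\beta^4\le C$. The last $2p+1$ observations of the window come after $t_m$, so $R_\beta$ is $\mathcal F$-measurable. Therefore
$$
\mathbb E[G_\alpha^2R_\beta^2]\le C\big(\mathbb E(1+\|V\|)^{2d}\big)^{1/2}\big(\mathbb ER_\beta^4\big)^{1/2}\le C,
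$$
and $\mathbb EU^2\le C$.

*Mean.* Every stable $\phi$ satisfies Assumption 1 for some $\kappa$, so all terms are integrable. Lemmas 3 and 2 give
$$
\mathbb EU=\sum c_{\alpha\beta}\,\mathbb E\big[R_\beta\,\mathbb E[G_\alpha\mid\mathcal F]\big]=\sum c_{\alpha\beta}\,g^\alpha r^\beta=\psi(\phi).
$$
By stationarity, this holds for every window.

*Variance.* Apply Lemma 5 to $\xi=\Delta y$, with $L=T_0-1$, $K=\kappa$ and $N=T-T_0+1\ge T/T_0$. The required lower bound depends only on $(p,d)$, because $L$ consecutive differences are linearly independent forms in $y$. This gives $\operatorname{Var}\hat\psi\le C/T$.

*Unit root.* Let $a_\lambda(z)=(1-\lambda z)\tilde a(z)$ with $0\le\lambda<1$. Since $|1-z|\le2|1-\lambda z|$ on the unit circle, these systems satisfy Assumption 1 with $4\kappa$. As $\lambda\uparrow1$, the spectral densities of their differences converge boundedly, almost everywhere, to $1/|\tilde a|^2$.

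The Gaussian laws of the $T-1$ differences thus converge in total variation to the unit-root law. The second moments of $\hat\psi$ are uniformly bounded, so its means converge. The variance bound passes to the limit by Fatou's lemma. ∎

### 7.4 Proof of Theorem 2

Expanding (7), the log-likelihood is
$$
-\frac12\sum_{|k|\le p}g_k\sum_{t\le T-|k|}\tilde y_t\tilde y_{t+|k|}+\mathcal Q+\text{a deterministic term},\tag{8}
$$
where $\mathcal Q$ is a quadratic form in the first $p$ and last $p$ values of $\tilde y$, with coefficients independent of $T$. So $\mathcal S_T$ is sufficient, and the finite-sample claims follow from the Rao–Blackwell theorem.

Fix the parameters. Let $F_T$ collect those $2p$ boundary values, $T^{-1/2}\sum_t\tilde y_t$, and
$$
Q_k=T^{-1/2}\sum_{t\le T-k}(\tilde y_t\tilde y_{t+k}-\gamma_k),\qquad 0\le k\le p .
$$
Then $F_T$ and $\mathcal S_T$ generate the same $\sigma$-field. The covariance of $F_T$ converges to a block-diagonal matrix with blocks $\Sigma_p$, $\Sigma_p$, $f(1)$ and
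$$
\Big[\frac1\pi\int_{-\pi}^{\pi}\cos(j\omega)\cos(k\omega)f(e^{i\omega})^2d\omega\Big]_{0\le j,k\le p}.
$$
Each block is positive definite.

Let $E_T$ denote conditional expectation given $F_T$, and $\Pi_T$ the orthogonal projection onto the linear span of its coordinates. Put $Y_T=\sqrt T(\hat\psi-\psi(\phi))$, so that $T\operatorname{Var}\hat\psi^\star=\|E_TY_T\|_2^2$.

**Step 1: $\|(E_T-\Pi_T)Y_T\|_2\to0$.** The operator $E_T-\Pi_T$ is an orthogonal projection. Replace $U-\mathbb EU$ by a centered polynomial $P$ in the same differences. By Lemma 5, this changes $Y_T$ by at most $C\|U-\mathbb EU-P\|_2$ in $L^2$, uniformly in $T$.

Polynomials are dense in Gaussian $L^2$, and each has a finite Hermite expansion. It therefore suffices to treat the case where $Y_T$ is the normalized moving sum of a polynomial in a single chaos.

We may pass to subsequences along which the covariance of $(F_T,Y_T)$ converges. By (F1) and (F2), this vector is asymptotically normal. Let $D_T=Y_T-\Pi_TY_T$. Distinct chaoses are orthogonal, so $D_T$ lies in the same chaos as $Y_T$. It is uncorrelated with $F_T$, and $(E_T-\Pi_T)Y_T=E_TD_T$.

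If $\|D_T\|_2\to0$, we are done. Otherwise, by (F3), $(F_T,D_T)$ is within total variation distance $\delta_T\to0$ of a pair $(F,D)$ of independent centered Gaussians. Let $h_T(F_T)$ be the sign of $E_TD_T$, and let $[x]_K$ be $x$ clipped to $[-K,K]$. We have $\mathbb E\big[[D]_Kh_T(F)\big]=0$ and $|x-[x]_K|\le x^2/K$. Hence
$$
\mathbb E|E_TD_T|=\mathbb E[D_Th_T(F_T)]\le2K\delta_T+\mathbb ED_T^2/K .
$$
Letting $T\to\infty$ and then $K\to\infty$ shows that $E_TD_T\to0$ in $L^1$. By Gaussian hypercontractivity and Jensen's inequality, $E_TD_T$ is bounded in $L^4$. It therefore tends to zero in $L^2$.

**Step 2: the linear projection.** Return to the original $Y_T$. By invariance it is an even function of $\tilde y$. So $\Pi_TY_T$ is its projection onto the span of $Q=(Q_0,\dots,Q_p)$.

Let $\mathsf s_T$ be $T^{-1/2}$ times the score for $(\phi,\sigma^2)$. The score has mean zero, so (8) gives
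$$
\mathsf s_T=JQ+\mathcal O_{L^2}(T^{-1/2})
$$
for a fixed square matrix $J$. By (7), up to an error of the same order, $\mathsf s_T$ is also a normalized sum of the martingale differences
$$
\Big(\frac{w_t\tilde y_{t-1}}{\sigma^2},\dots,\frac{w_t\tilde y_{t-p}}{\sigma^2},\frac{w_t^2-\sigma^2}{2\sigma^4}\Big).
$$
Thus $\operatorname{Cov}(\mathsf s_T)\to\mathcal I=\operatorname{diag}(\Sigma_p/\sigma^2,\,1/(2\sigma^4))\succ0$. In particular, $J$ is invertible.

Differentiating $\mathbb E\hat\psi=\psi(\phi)$, as Lemma 6 permits, gives $\mathbb E[Y_T\mathsf s_T]=(\nabla\psi,0)$. Projecting onto the coordinates of $JQ$ therefore yields
$$
\|\Pi_TY_T\|_2^2\to(\nabla\psi,0)^\top\mathcal I^{-1}(\nabla\psi,0)=\sigma^2\nabla\psi^\top\Sigma_p^{-1}\nabla\psi .
$$
Together with Step 1, this proves the theorem. ∎

### 7.5 Proof of Corollary 1

Given the parameters, the errors $\hat\psi^{(i)}-\psi(\phi^{(i)})$ are independent. By Theorem 1, they are centered and have variances at most $C/T$, which gives the first claim.

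With i.i.d. parameters, the reports are i.i.d. with mean $\mathbb E\psi(\phi^{(1)})$. Their variance is at most $C/T+\operatorname{Var}\psi(\phi^{(1)})$. This is finite because the closed stability region is bounded. The central limit theorem gives the second claim. ∎

### 7.6 Proof of Theorem 3

Suppose $h$ is unbiased. Since $\sigma^2$ is unrestricted, Lemma 6 applies to $h$ in each model.

**(a)** The mean of $h$ is analytic in $(\eta,\phi,\sigma^2)\in\mathbb R^2\times(0,\infty)$. It equals $\phi$ on an open set, hence everywhere. Let $L$ be the likelihood. At $(\eta,\phi,\sigma^2)=(0,1,1)$, with $S=\sum_{t=1}^T(\Delta y_t)^2$,
$$
\frac{\partial_\phi L}{L}=\sum_ty_{t-1}\Delta y_t=\frac{y_T^2-S}2,\qquad\frac{\partial_\eta^2L}{L}=y_T^2-T,\qquad\frac{\partial_{\sigma^2}L}{L}=\frac{S-T}2 .
$$
So $\partial_\phi L=\frac12\partial_\eta^2L-\partial_{\sigma^2}L$ at that point. Integrating against $h$ gives $1=0$.

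**(b), and nonexistence in (c).** Let $X$ have rows $(1,t,t^2)$ in case (b) and rows $(1,t)$ in case (c). For symmetric $K$ and $\phi>-1$, define
$$
\Omega(\phi,\sigma^2,K)=XKX^\top-[v_{s-t}]_{s,t\in[T]},\qquad v_j=\frac{\sigma^2}{1+\phi}\sum_{k=0}^{|j|-1}\phi^k .
$$
The function $\Phi(\phi,\sigma^2,K)=H(0,\Omega)$ is analytic on the open set $\mathcal D$ where $\sigma^2>0$ and $\Omega\succ0$.

For $|\phi|<1$, the choice $K_0=\gamma_0e_1e_1^\top$ gives the stationary covariance. For $K\succ K_0$, the law $\mathcal N(0,\Omega)$ is a Gaussian mixture of the model over its trend coefficients. Hence $\Phi=\phi$ on a nonempty open set.

The set $\mathcal D\cap\{|\phi|<1\}$ is connected, because its fibers over $(\phi,\sigma^2)$ are convex and contain the continuous section $K_0$. So $\Phi=\phi$ on all of it.

Now take $\phi=\sigma^2=1$ and $K=\frac12(e_1e_2^\top+e_2e_1^\top)$. Then $\Omega_{st}=\min(s,t)$, so this point lies in $\mathcal D$. By continuity, $\partial_\phi\Phi=1$ there, and the derivatives in $\sigma^2$ and $K$ vanish. At this point $\partial_\phi v_j=j^2/4-|j|/2$ and $\partial_{\sigma^2}v_j=|j|/2$. Therefore
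$$
\big((\partial_\phi+\partial_{\sigma^2})\Omega\big)_{st}=\tfrac12st-\tfrac14(s^2+t^2),
$$
and the derivative of $H(0,\cdot)$ in this direction equals $1$.

In case (b), this direction has the form $XK'X^\top$, so the derivative is $0$, a contradiction.

In case (c), the term $st/2$ has that form. The term $(s^2+t^2)/4$ leaves the covariance of the differences unchanged, so it does not affect the mean of a shift-invariant $h$. The derivative is again $0$, a contradiction.

**Existence in (c).** Use the first $2m+1$ observations, with $m\ge6$. Applying Lemma 1 to the detrended series shows that the conditional regression remains valid once $t_i$ is added as a regressor. Now $\nu=m-3$, so
$$
\mathbb E[(m-5)\hat b/\mathrm{RSS}\mid\mathcal F]=\phi/\sigma^2 .
$$
The statistic $R=\frac12y_3(2y_3-y_1-y_5)$ is $\mathcal F$-measurable. Its bracketed factor has mean zero under any linear trend, so $\mathbb ER=\gamma_0-\gamma_2=\sigma^2$.

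By Lemma 4, the slope entry of $(Z^\top Z)^{-1}$ has finite mean. By (2) and Cauchy–Schwarz, $(m-5)\hat bR/\mathrm{RSS}$ is therefore integrable, and its mean is $\phi$. ∎

### 7.7 Proof of Proposition 1

Let $\mathcal F$ be generated by all inputs and by all states other than the $x_{t_i}$. Each $x_{t_i}$ occurs in two transition densities, and these contain no other response. Put $D=\Sigma_w^{-1}+A^\top\Sigma_w^{-1}A$. Completing the square shows that the responses are conditionally independent and Gaussian, with covariance $D^{-1}$ and mean
$$
D^{-1}\Big[\Sigma_w^{-1}(Ax_{t_i-1}+Bu_{t_i-1})+A^\top\Sigma_w^{-1}(x_{t_i+1}-Bu_{t_i})\Big].
$$
Given $\mathcal F$, the matrix $\hat C_1$ thus has mean $D^{-1}\Sigma_w^{-1}[A\ \ B]$. It is conditionally independent of $W$, which is Wishart with $\nu$ degrees of freedom and scale $D^{-1}$. Since $\nu\ge n+4$, the inverse $W^{-1}$ has finite second moments and mean $D/(\nu-n-1)$.

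The design entries are distinct coordinates of a nondegenerate Gaussian vector, and $\nu+1\ge6$. Lemma 4 gives $\mathbb E\|(Z^\top Z)^{-1}\|^2<\infty$. Since $x_1$ is $\mathcal F$-measurable,
$$
\mathbb E\|\hat\Theta\|^2\le C\,\mathbb E\big[|x_1|^4(1+\|(Z^\top Z)^{-1}\|)\big]<\infty,
$$
with bounds that are uniform on compact parameter sets. Finally, $x_1=w_0$, so
$$
\mathbb E\hat\Theta=\mathbb E[x_1x_1^\top]\,\Sigma_w^{-1}[A\ \ B]=[A\ \ B].\qquad∎
$$
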